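# MULTISTAGE PROGRAMMING UNDER A PROBABILISTIC CONSTRAINT: A CONVEX MODEL AND FORECAST RULES FOR LOGARITHMIC CONCAVE PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multistage problems whose constraints must hold together with a prescribed probability. The data form a process with an arbitrary logarithmic concave joint density; no independence or Markov property is assumed. Two results are proved. First, if constraints and costs are jointly convex in the decisions and the data, and costs are averaged over the paths that are served, then the problem over all nonanticipative policies is equivalent to a convex program in a function space. Second, consider $m$ linear constraints with random right-hand sides and $T$ stages. Suppose that a first decision admits some policy of reliability $3/4$ when the noise is amplified by a factor of order $\log^2(2T)\log^3(3m/\varepsilon)$. Then for the true noise it admits a policy of reliability $1-\varepsilon$ which is affine in one simulated continuation of the process per stage. Given a conditional simulator, one linear program of polynomial size finds a policy with a polylogarithmic guarantee of this kind.

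## 1 Introduction

Our models are built on the underlying problem

$$\text{minimize } g_0(y,\beta),\qquad \text{subject to } (y,\beta)\in K, \tag{1.1}$$

where $K$ is a convex set and $g_0$ is a convex function. The vector $\beta$ is random and is observed in $T$ instalments. The decisions $y=(y_0,\dots,y_T)$ alternate with the observations.

Probabilistic constraints go back to Charnes, Cooper and Symonds [5]. Prékopa [17] showed that a joint probabilistic constraint is convex when its right-hand sides form a process with logarithmic concave distributions. He proved the same for a two-stage model whose second stage has to be solvable with a prescribed probability. In these models no decision is made on partial information.

With intermediate decisions the unknowns are functions, and the constraint is in general not convex in them. Such models have been treated by discretization, by restriction to special decision rules and by dynamic programming [1, 7, 9, 20, 21]. For linear systems with independent logarithmic concave disturbances, the largest attainable reliability is logarithmic concave in the initial state [23]. That result involves no running costs and gives no convex description of the policies.

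Computation is a second difficulty, even without probabilistic constraints. The bounds for scenario trees are exponential in $T$ [22]. Those for dual dynamic programming assume independent stages and are exponential in the state dimension [11, 12]. Zhang and Jaillet [24] allow dependent data when the stages are coupled through the objective and an error proportional to $T$ is accepted. Affine rules have guarantees in special robust models [2, 6].

We show that logarithmic concavity helps with both difficulties, whatever the dependence between the stages. The following known facts are used throughout; see [18] and [14, Lemmas 5.4 and 5.5].

THEOREM 1.1. (a) *Integrating a logarithmic concave function over some of its variables gives a logarithmic concave function of the others. In particular, surjective linear maps preserve the logarithmic concavity of densities, and the tail of such a density on the line is logarithmic concave.*

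(b) *If a real random variable $X$ has a logarithmic concave density, mean $0$ and variance $1$, then its density is at most $1$, and $\mathbf P\{X\ge0\}\ge 1/e$.*

Since $1/e-1/4>1/9$, part (b) shows that a centred $X$ with logarithmic concave density satisfies

$$\mathbf P\{X\le\gamma\}\ge 3/4\quad\Longrightarrow\quad \gamma\ge \|X\|_2/9. \tag{1.2}$$

Here and below $\|X\|_q=(\mathbf E|X|^q)^{1/q}$.

The model is formulated in Section 2. In Section 3 we transform it into a convex program, using the triangular maps of Knothe [10] in the spirit of McCann's displacement convexity [15]. Section 4 draws some consequences. Sections 5 and 6 contain a dimension-free bound for nonlinear prediction errors and a matrix inequality. In Section 7 we deduce that, for linear constraints, rules affine in the forecasts match arbitrary policies up to a polylogarithmic factor in the size of the noise. Such rules have long been used in production planning [8], but we know of no earlier guarantee of this kind for them. Section 8 gives the algorithm. The examples of Section 9 show the limits of both results.

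## 2 Multistage programming under a probabilistic constraint and constraints involving conditional expectations

Let $\beta\in\mathbb R^n$ have distribution $\mu$ with a Borel density $f$. Let $0=n_0<n_1<\dots<n_T=n$. At stage $t$ we know $\beta^t=(\beta_1,\dots,\beta_{n_t})$. A *policy* is a Borel map $y=(y_0,\dots,y_T)$ into $\mathbb R^d$ whose block $y_t$ depends only on the first $n_t$ coordinates of the argument. Thus the first decision $x=y_0$ is a constant.

Let $K\subset\mathbb R^d\times\mathbb R^n$ be closed and convex. Let $g_0,\dots,g_N$ be finite convex functions on $\mathbb R^d\times\mathbb R^n$ which are bounded below on $K$. We choose a policy $y$ and a Borel set $G\subset\mathbb R^n$ of paths to be served:

$$\begin{aligned}
&\text{minimize} && \mathbf E\{g_0(y(\beta),\beta)\mid \beta\in G\},\\
&\text{subject to} && \mathbf P\{\beta\in G\}\ge p,\qquad (y(\beta),\beta)\in K\ \text{ for }\beta\in G,\\
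&&& \mathbf E\{g_i(y(\beta),\beta)\mid\beta\in G\}\le l_i,\qquad i=1,\dots,N.
\end{aligned}\tag{2.1}$$

Here $0<p\le1$. We call $(x,l_0,\dots,l_N,p)$ *attainable* if (2.1) has a feasible solution with $y_0=x$ and objective value at most $l_0$.

If $N=0$ and $g_0$ depends only on $x$, then (2.1) is the usual problem with a dynamic joint probabilistic constraint. For $T=1$ that constraint is the solvability constraint of [17]. Minimizing a quantile of the total cost is also of this type, since a bound on the total cost can be made a component of $x$.

In general, (2.1) counts costs on the served paths only, as the two-stage model without recovery in [13] does. Example 9.1 shows that convexity can fail if costs are averaged over all paths.

## 3 A convex programming problem equivalent to Problem (2.1)

The idea is to treat the distribution of the served paths as an unknown, and to describe it by its conditional quantiles.

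A Borel map $S:(0,1)^n\to\mathbb R^n$ is called *triangular* if each $S_j$ depends only on $u_1,\dots,u_j$ and is strictly increasing in $u_j$. The product $J_S=\prod_j\partial_jS_j$ exists almost everywhere. Let $U$ be uniformly distributed on $(0,1)^n$. The next lemma is classical; we prove it because no smoothness can be assumed.

LEMMA 3.1. (a) *For every probability density $h$ on $\mathbb R^n$ there is a triangular $S$ such that $S(U)$ has density $h$ and $h(S)J_S=1$ almost everywhere.*

(b) *For every triangular $S$ and every Borel function $\varphi\ge0$ we have $\int\varphi(S)J_S\,du\le\int_{\mathbb R^n}\varphi$.*

*Proof.* (a) Write $h$, almost everywhere, as a product of conditional densities $h_j(\,\cdot\mid s_1,\dots,s_{j-1})$. Where these are undefined, use a fixed density. Let $S_j(u)$ be the $u_j$-quantile of $h_j(\,\cdot\mid S_1,\dots,S_{j-1})$. Then $S(U)$ has density $h$.

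The conditional distribution function is continuous. Hence $S_j$ is strictly increasing in $u_j$, and the distribution function takes the value $u_j$ at $S_j$. Since $S(U)$ is absolutely continuous, this identity may be differentiated for almost all $u$. We obtain $h_j(S_j\mid S_1,\dots,S_{j-1})\,\partial_jS_j=1$, and multiply over $j$.

(b) If $n=1$, the image of the measure $S'(u)\,du$ under $S$ gives every interval at most its length. It is therefore bounded by Lebesgue measure. For general $n$, apply this successively to $u_n,\dots,u_1$. □

Consider the following conditions on a triangular map $S$ and a policy $z$ defined on $(0,1)^n$:

$$\begin{aligned}
&f(S(u))\,J_S(u)\ge p,\qquad (z(u),S(u))\in K\qquad\text{for almost all }u,\\
&\int g_i(z(u),S(u))\,du\le l_i,\qquad i=0,\dots,N.
\end{aligned}\tag{3.1}$$

THEOREM 3.2. *The vector $(x,l_0,\dots,l_N,p)$ is attainable if and only if* (3.1) *has a solution with $z_0=x$. Thus Problem* (2.1) *is equivalent to minimizing $l_0$ subject to* (3.1).

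*If $f$ is logarithmic concave, the solutions $(S,z,l_0,\dots,l_N,\log p)$ of* (3.1) *form a convex set. If $f^{-1/n}$ is convex, the same holds for each fixed $p$.*

*Proof.* Let $(y,G)$ attain the given vector. Apply Lemma 3.1(a) to $h=f1_G/\mu(G)$, and put $z=y\circ S$. This is a policy because $S$ is triangular. Almost everywhere $S\in G$ and $f(S)J_S=\mu(G)\ge p$. The integrals in (3.1) are the conditional expectations in (2.1).

Conversely, let $(S,z)$ satisfy (3.1), and let $\nu$ be the distribution of $S(U)$. For every Borel set $E$, Lemma 3.1(b) gives

$$p\,\nu(E)\le\int 1_E(S)f(S)J_S\,du\le\mu(E).$$

Hence $p\,d\nu=\vartheta\,d\mu$ with $0\le\vartheta\le1$.

The first $n_t$ components of $S$ define an injective Borel map of $(0,1)^{n_t}$. By the Lusin–Souslin theorem it has a Borel image and a Borel inverse. On this image let $y_t$ be the composition of $z_t$ with the inverse, and elsewhere let $y_t=0$. With $y_0=z_0$ we obtain a policy such that $y\circ S=z$. So $(y(s),s)\in K$ for $\nu$-almost all $s$, and we may take $\vartheta(s)=0$ wherever this fails.

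It remains to replace $\vartheta$ by an indicator function. Split $\{\vartheta>0\}$ into countably many Borel sets on each of which

$$\Gamma(s)=\big(1,g_0(y(s),s),\dots,g_N(y(s),s)\big)$$

is bounded. Since $\mu$ has no atoms, Lyapunov's convexity theorem gives in each such set $E$ a subset $E'$ with $\int_{E'}\Gamma\,d\mu=\int_E\vartheta\Gamma\,d\mu$. Let $G$ be the union of these subsets. Then $\mu(G)=p$, and the conditional expectations given $G$ equal the integrals in (3.1).

We turn to convexity. The triangular maps form a convex set and the policies form a linear space. All conditions in (3.1) except the first are plainly convex. If $f=e^{-Q}$ with $Q$ convex, the first condition reads

$$Q(S(u))-\sum_{j=1}^n\log\partial_jS_j(u)+\log p\le0,$$

which is convex in $(S,\log p)$. In the other case we write it as $p^{1/n}f(S)^{-1/n}\le J_S^{1/n}$ and use the concavity of the geometric mean. □

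## 4 Properties of the model introduced in Section 2

For logarithmic concave $f$, Theorem 3.2 shows that the optimum value with prescribed first decision $x$ is jointly convex in $x,l_1,\dots,l_N$ and $\log p$.

The densities with $f^{-1/n}$ convex are those of Borell's convex measures [4]. They include the multivariate Student densities. Among positive continuous densities this condition is necessary for convexity, already in static problems.

To see this, let $B_0,B_1$ be balls with centres $s_0,s_1$ and radii $\rho f(s_0)^{-1/n}$, $\rho f(s_1)^{-1/n}$. Take the constraints $0\le x\le1$, $\beta\in(1-x)B_0+xB_1$, and $p=\min_i\mu(B_i)$. Both $0$ and $1$ are feasible. If every $x\in[0,1]$ is feasible, then letting $\rho\to0$ gives

$$f((1-x)s_0+xs_1)^{-1/n}\le(1-x)f(s_0)^{-1/n}+xf(s_1)^{-1/n}.$$

So, among such densities, the multistage model is always convex exactly when the static one is.

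A further consequence is that one multiplier removes the probabilistic constraint without a duality gap.

THEOREM 4.1. *Let $f$ be logarithmic concave and $N=0$. Let $v(r)$ be the optimum value of* (2.1) *at level $r$, and suppose that $v(r)<\infty$ for some $r>p$. Put*

$$R(\lambda)=\sup_y\mathbf E\{(\lambda-g_0(y(\beta),\beta))_+\,1_K(y(\beta),\beta)\},$$

*where the supremum is over all policies. Then $v(p)=\max_\lambda\,[\lambda-R(\lambda)/p]$.*

*Proof.* A feasible pair of value $w$ gives $R(\lambda)\ge\mu(G)(\lambda-w)_+\ge p(\lambda-w)$. Hence $v(p)\ge\lambda-R(\lambda)/p$ for all $\lambda$.

The function $v$ is nondecreasing and convex in $\log r$, and is finite near $p$. So there is $\sigma\ge0$ with $v(r)\ge v(p)+\sigma\log(r/p)$ for $0<r\le1$. Put $\lambda=v(p)+\sigma$. Since $r\log(r/p)\ge r-p$, we get $r(\lambda-v(r))\le p\sigma$.

For any policy, let $r$ be the probability that $(y,\beta)\in K$ and $g_0\le\lambda$. Its expectation in the definition of $R(\lambda)$ is zero if $r=0$, and at most $r(\lambda-v(r))$ otherwise. Thus $R(\lambda)\le p\sigma=p(\lambda-v(p))$. □

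## 5 Prediction errors of logarithmic concave processes

Linear functions of a logarithmic concave vector have exponential tails. The error of a nonlinear prediction is not such a function, and it can be much smaller than the error of every linear prediction. We prove that it still has an exponential tail on its own scale. The tool is Steiner symmetrization.

THEOREM 5.1. *Let $(X,Y)\in\mathbb R^j\times\mathbb R$, $j\ge0$, have a logarithmic concave density. There are a number $\tau>0$ and a Borel function $\psi$ such that, for every $r\ge0$ and every Borel function $\varphi$,*

$$\mathbf P\{|Y-\psi(X)|>r\}\le e^{-r/\tau},\qquad \mathbf P\{|Y-\varphi(X)|\le r\}\le 2r/\tau. \tag{5.1}$$

*Proof.* Take the upper semicontinuous version $h$ of the density. It is bounded and decays exponentially. Let $\psi(x)$ be the smallest maximizer of $h(x,\cdot)$, or $0$ if this function vanishes. For $a>0$ the set $\{y:h(x,y)\ge a\}$ is empty or is a compact interval containing $\psi(x)$. Denote its length by $\ell(x,a)$. For $w\ge0$ put

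$$h^*(x,w)=\sup_y\min\{h(x,y),h(x,y+w)\},\qquad g(w)=\int h^*(x,w)\,dx.$$

The function $h^*$ is logarithmic concave, and so is $g$ by Theorem 1.1. For $w>0$ we have $h^*(x,w)\ge a$ exactly when $w\le\ell(x,a)$. Therefore

$$\int_r^\infty g(w)\,dw=\iint(\ell(x,a)-r)_+\,da\,dx. \tag{5.2}$$

For $r=0$ this shows that $g$ is a probability density. An interval of length $\ell$ containing $\psi(x)$ has measure at most $(\ell-r)_+$ outside $[\psi(x)-r,\psi(x)+r]$. Hence (5.2) is an upper bound for $\mathbf P\{|Y-\psi(X)|>r\}$.

Define $\tau$ by

$$1/\tau=g(0+)=\int\operatorname*{ess\,sup}_y h(x,y)\,dx,$$

where the second equality follows by monotone convergence. The logarithm of (5.2) is concave in $r$. It vanishes at $0$ and has right derivative $-1/\tau$ there. This proves the first inequality in (5.1). The second is immediate from the integral formula for $1/\tau$. □

From now on $\beta$ has a logarithmic concave density and $\mathbf E\{\beta\}=0$. Put $M_t=\mathbf E\{\beta\mid\beta^t\}$. By *forecasts* we mean one of the following two sequences $F_0,\dots,F_T$. In both, $F_0=0$ and $F_T=\beta$.

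* The *exact* forecasts are $F_t=M_t$.
* The *simulated* forecasts $F_1,\dots,F_{T-1}$ are independent given $\beta$, and $F_t$ is one draw from the conditional distribution of $\beta$ given $\beta^t$.

In either case $F_t$ can be formed at stage $t$. Let $H_t$ be the subspace of vectors whose first $n_t$ coordinates vanish. Then $F_t-F_{t-1}\in H_{t-1}$.

Let $\zeta$ be any random vector whose distribution is at most $2\mu$. It need not be logarithmic concave. Put

$$Z_t=\mathbf E\{\zeta\mid\zeta^t\},\qquad \Sigma_t=\mathbf E\{(\zeta-Z_t)(\zeta-Z_t)'\},\qquad |\theta|_t=(\theta'\Sigma_t\theta)^{1/2}.$$

In the semidefinite order, $\Sigma_0\succeq\Sigma_1\succeq\dots\succeq\Sigma_T=0$.

LEMMA 5.2. *The range of $\Sigma_t$ is $H_t$. Let $q\ge2$ be an integer, let $(t_j,r_j]$ be disjoint nonempty intervals with endpoints in $\{0,\dots,T\}$, and let $\theta_j\in\mathbb R^n$. With $\Delta^2=\sum_j|\theta_j|_{t_j}^2$ we have*

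$$\Big\|\sum_j\theta_j'(Z_{r_j}-Z_{t_j})\Big\|_q\le14q^{3/2}\Delta,\qquad \Big\|\sum_j\theta_j'(F_{r_j}-F_{t_j})\Big\|_q\le42q^{3/2}\Delta. \tag{5.3}$$

*Proof.* Let $0\ne\theta\in H_t$, and apply Theorem 5.1 to $(\beta^t,\theta'\beta)$. The second inequality in (5.1) gives $\mathbf P\{|\theta'(\zeta-Z_t)|\le r\}\le4r/\tau$. Hence $|\theta|_t^2\ge\tau^2/48$, and $\tau\le7|\theta|_t$. Since $\zeta-Z_t\in H_t$, this proves the assertion about the range.

By the first inequality, both $\theta'\beta-\psi(\beta^t)$ and $\theta'\zeta-\psi(\zeta^t)$ have $q$-norm at most $(2\,q!)^{1/q}\tau\le q\tau$. Subtracting a conditional expectation at most doubles the norm. Thus

$$\|\theta'(\beta-M_t)\|_q\le14q|\theta|_t,\qquad\|\theta'(\zeta-Z_t)\|_q\le14q|\theta|_t. \tag{5.4}$$

This holds for all $\theta\in\mathbb R^n$, because only the component in $H_t$ matters. By conditioning, the same bound holds for $\theta'(M_r-M_t)$ and $\theta'(Z_r-Z_t)$ when $r\ge t$.

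Martingale differences $D_j$ satisfy $\|\sum D_j\|_q^2\le(q-1)\sum\|D_j\|_q^2$ (see [19]). This gives the first inequality in (5.3), and the same inequality with $M$ in place of $Z$.

For simulated forecasts, $F_t-M_t$ vanishes for $t=0,T$, and otherwise has the distribution of $\beta-M_t$. Given $\beta$, these vectors are independent and centred. Hence $\sum_j\theta_j'(F_{t_j}-M_{t_j})$ and $\sum_j\theta_j'(F_{r_j}-M_{r_j})$ are sums of martingale differences. By (5.4) and $|\theta_j|_{r_j}\le|\theta_j|_{t_j}$, each has norm at most $14q^{3/2}\Delta$. Adding the three bounds completes the proof. □

## 6 An inequality for increasing sequences of matrices

Let $0\preceq P_1\preceq\dots\preceq P_T$ be symmetric matrices, which need not commute. For vectors $u_1,\dots,u_T$ and an interval $I\subset\{1,\dots,T\}$, put $u(I)=\sum_{t\in I}u_t$. Define

$$[u]^2=\max\sum_I u(I)'P_{\min I}\,u(I),$$

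where the maximum is over all families of disjoint intervals. The next inequality is of Hardy type. Its proof uses the dyadic device of Rademacher and Menshov twice.

LEMMA 6.1. *With $k=\lceil\log_2T\rceil$, any two sequences $u,w$ satisfy*

$$\Big|\sum_{t\le r}u_t'P_tw_r\Big|\le(k+1)^2\,[u]\,[w].$$

*Proof.* We may suppose that $T=2^k$, after appending zero vectors and repeating the last matrix. By the Cauchy–Schwarz inequality, the terms with $t=r$ contribute at most $[u][w]$.

Below, $I$ and $J$ are dyadic intervals of length at least $2$. Their left and right halves are marked by $-$ and $+$. Each pair $t<r$ determines a unique $J$ with $t\in J^-$, $r\in J^+$. Put $D_I=P_{\min I^+}-P_{\min I}\succeq0$. Descending from $J^-$ to $\{t\}$, we find

$$P_t=P_{\min J}+\sum_{I\subset J^-,\ t\in I^+}D_I.$$

Hence the terms with $t<r$ add up to

$$\sum_Ju(J^-)'P_{\min J}\,w(J^+)+\sum_J\sum_{I\subset J^-}u(I^+)'D_I\,w(J^+). \tag{6.1}$$

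In the first sum fix the length of $J$. Since $P_{\min J}\preceq P_{\min J^+}$, these terms contribute at most $[u][w]$ in absolute value.

In the second sum fix the lengths of both $I$ and $J$. The absolute value of the contribution is at most

$$\Big(\sum_J\sum_{I\subset J^-}u(I^+)'D_Iu(I^+)\Big)^{1/2}\Big(\sum_Jw(J^+)'\Big(\sum_{I\subset J^-}D_I\Big)w(J^+)\Big)^{1/2}.$$

We have $D_I\preceq P_{\min I^+}$. The intervals $I$ are disjoint, so also $\sum_{I\subset J^-}D_I\preceq P_{\min J^+}$. The product is therefore at most $[u][w]$.

Altogether there are $1+k+k(k-1)/2\le(k+1)^2$ contributions. □

## 7 Decision rules which are affine in the forecasts

We now take $m$ linear constraints

$$Ay\ge b+\kappa B\beta, \tag{7.1}$$

where $A,b,B$ are constant and otherwise arbitrary. Equations are written as pairs of inequalities. The true system has $\kappa=1$, and larger values amplify the noise. The *reliability* of a policy is the probability that all of (7.1) holds. A *forecast rule* has the form

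$$y_t=\alpha_t+\sum_{r=1}^t\Theta_{tr}F_r,\qquad t=0,\dots,T, \tag{7.2}$$

with constant vectors $\alpha_t$ and matrices $\Theta_{tr}$. Its expectation is $\alpha=(\alpha_0,\dots,\alpha_T)$. With simulated forecasts the rule is randomized, and its reliability refers to both $\beta$ and the simulation. For $0<\varepsilon<1$ put

$$\kappa(\varepsilon)=2\cdot10^5\,\big(1+\lceil\log_2T\rceil\big)^2\,\lceil\log(3m/\varepsilon)\rceil^3.$$

THEOREM 7.1. *Let $\beta$ have a logarithmic concave density and mean zero, and use either exact or simulated forecasts. Suppose that, for some $\kappa\ge\kappa(\varepsilon)$, a policy $y$ has reliability at least $3/4$ in* (7.1). *Then there is a forecast rule with the same first decision whose reliability for $\kappa=1$ is at least $1-\varepsilon$.*

*If $y$ is integrable and has reliability $1$, the rule can be chosen with $\alpha=\mathbf E\{y(\beta)\}$.*

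The rule is obtained by regressing the given policy on the prediction errors. For one stage and normal data this is the projection onto linear functions, familiar from the theory of $K$-convexity [16].

*Proof.* Let $x=y_0$, $q=\lceil\log(3m/\varepsilon)\rceil\ge2$, $q^*=q/(q-1)$ and $k=\lceil\log_2T\rceil$. Write $s(\beta)=Ay(\beta)-b-\kappa B\beta$ for the slack.

*Step 1: the constant term.* Choose $G_1\subset\{s\ge0\}$ with $\mu(G_1)>2/3$ on which $y$ is integrable. Let $\bar y$, $\bar\beta$ and $a\ge0$ be the conditional expectations of $y$, $\beta$ and $s$ given $G_1$.

Let $D$ be the polyhedron of those values of $\beta$ for which (7.1) has a solution with first block $x$. Then $\mu(D)\ge3/4$. If a half-space $\{\xi:\theta'\xi\le\gamma\}$ contains $D$, then by (1.2) and the Cauchy–Schwarz inequality

$$\gamma\ge\|\theta'\beta\|_2/9,\qquad|\theta'\bar\beta|\le\sqrt{3/2}\,\|\theta'\beta\|_2.$$

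It follows that $-\bar\beta/12\in D$. Let $y^-$ be a corresponding solution, and put $\alpha=(\bar y+12y^-)/13$. The noise terms cancel, so

$$\alpha_0=x,\qquad A\alpha-b\ge a/13. \tag{7.3}$$

If $y$ is integrable and has reliability $1$, take $G_1$ of full measure and $\alpha=\bar y$ instead. Then $\bar\beta=0$, and (7.3) holds again.

*Step 2: removal of large slacks.* By Markov's inequality, all the bounds $s_i\le4ma_i$ hold with conditional probability at least $3/4$ given $G_1$. So there is $G_2\subset G_1$ with $\mu(G_2)\ge1/2$ on which these bounds hold and $y$ is bounded. Let $\zeta$ have the distribution of $\beta$ conditioned on $G_2$, and use the notation of Lemma 5.2. Since $\mathbf E\{s_i(\zeta)\}\le2a_i$,

$$\|s_i(\zeta)\|_{q^*}\le(2a_i)^{1/q^*}(4ma_i)^{1/q}\le6a_i. \tag{7.4}$$

*Step 3: the rule.* Let $\Sigma^+$ denote the pseudoinverse of $\Sigma$. Define

$$V_t=\mathbf E\{y(\zeta)(\zeta-Z_{t-1})'\}\,\Sigma_{t-1}^+,\qquad \hat y=\alpha+\frac1\kappa\sum_{t=1}^TV_t(F_t-F_{t-1}).$$

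Decisions made before stage $t$ are functions of $\zeta^{t-1}$, so the corresponding rows of $V_t$ vanish. Hence $\hat y$ has the form (7.2). From $Ay(\zeta)=b+\kappa B\zeta+s(\zeta)$ we get

$$AV_t=\kappa B\,\Sigma_{t-1}\Sigma_{t-1}^++\mathbf E\{s(\zeta)(\zeta-Z_{t-1})'\}\,\Sigma_{t-1}^+.$$

The vector $F_t-F_{t-1}$ lies in the range of $\Sigma_{t-1}$, and these vectors add up to $\beta$. Therefore

$$A\hat y-b-B\beta=A\alpha-b+W/\kappa, \tag{7.5}$$

where, for a fixed row $i$,

$$W_i=\sum_{t\le r}(F_t-F_{t-1})'\,\Sigma_{t-1}^+w_r,\qquad w_r=\mathbf E\{s_i(\zeta)(Z_r-Z_{r-1})\}.$$

*Step 4: the size of $W_i$.* Let $h$ be a function of the forecasts with $\|h\|_{q^*}\le1$. Put $u_t=\mathbf E\{h(F_t-F_{t-1})\}$. Then $u_t,w_t\in H_{t-1}$, and

$$\mathbf E\{hW_i\}=\sum_{t\le r}u_t'\Sigma_{t-1}^+w_r.$$

Given disjoint intervals $I_j=(t_j,r_j]$, apply (5.3) with $\theta_j=\Sigma_{t_j}^+u(I_j)$. By Hölder's inequality,

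$$\Delta^2=\sum_ju(I_j)'\Sigma_{t_j}^+u(I_j)=\mathbf E\Big\{h\sum_j\theta_j'(F_{r_j}-F_{t_j})\Big\}\le42q^{3/2}\Delta.$$

Thus $\Delta\le42q^{3/2}$. The same argument for $w$, using (7.4) and the first inequality in (5.3), gives the bound $84q^{3/2}a_i$.

For $\eta>0$ the matrices $P_t=(\Sigma_{t-1}+\eta\,\mathrm{Id})^{-1}$ increase with $t$. On $H_{t-1}$ they are bounded by $\Sigma_{t-1}^+$ and converge to it as $\eta\to0$. So $[u]\le42q^{3/2}$ and $[w]\le84q^{3/2}a_i$. Apply Lemma 6.1, let $\eta\to0$, and take the supremum over $h$. This yields

$$\|W_i\|_q\le3528\,(k+1)^2q^3a_i\le\frac{\kappa a_i}{13e}.$$

By Markov's inequality, $\mathbf P\{|W_i|>\kappa a_i/13\}\le e^{-q}\le\varepsilon/m$. This includes the case $a_i=0$, in which $W_i=0$ almost surely. By (7.3) and (7.5), all $m$ constraints hold with probability at least $1-\varepsilon$. □

## 8 Solution of the linear problem formulated in Section 7

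Suppose that a simulator is available which, given $t$ and $\beta^t$, draws from the conditional distribution of $\beta$. These distributions are themselves logarithmic concave; for methods of sampling them see [14]. Put

$$L=\big\lceil8(nT+1)(m/\varepsilon)\log_2(13m/\varepsilon)\big\rceil.$$

With $TL$ calls we generate $L$ independent paths $\beta^{(j)}$, each with its simulated forecasts. Let $y^{(j)}$ be the value of (7.2) on the $j$-th path. It is linear in the unknowns $\alpha,\Theta$. For a cost vector $c$, we solve the linear program

$$\text{minimize } c'\alpha,\qquad\text{subject to } Ay^{(j)}\ge b+B\beta^{(j)},\quad j=1,\dots,L. \tag{8.1}$$

It has at most $d(nT+1)$ variables and $mL$ constraints. Its objective is the expected cost of the rule over all paths.

We compare (8.1) with the optimum $v^*(\kappa)$ over arbitrary policies, in either of two cases.

* If $c'y$ depends only on $y_0$, let $v^*(\kappa)$ be its infimum over the policies of reliability at least $3/4$ in (7.1). This is Problem (2.1) with $N=0$ and $p=3/4$.
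* If $c$ is arbitrary, let $v^*(\kappa)$ be the infimum of $\mathbf E\{c'y(\beta)\}$ over the integrable policies of reliability $1$. This is the ordinary multistage stochastic linear program.

THEOREM 8.1. *Let $\beta$ have a logarithmic concave density and mean zero. Let $0<\varepsilon<1$ and*

$$\kappa=\kappa\big(\varepsilon/(2L)\big)=O\big(\log^2(2T)\,\log^3(3mn/\varepsilon)\big).$$

*In either case, the following two statements hold together with probability at least $1-\varepsilon$ over the sample.*

(a) *Every feasible solution of* (8.1) *is a rule of reliability at least $1-\varepsilon$ for the true system.*

(b) *The optimum value of* (8.1) *is at most $v^*(\kappa)$.*

*Proof.* Open half-spaces of $\mathbb R^{nT}$ have Vapnik–Chervonenkis dimension $V=nT+1$. By [3, Theorem 2.1], a sample of size at least

$$\max\{(4/\eta)\log_2(2/\delta),\ (8V/\eta)\log_2(13/\eta)\}$$

meets all open half-spaces of probability greater than $\eta$, except with probability $\delta$. Our $L$ suffices for $\eta=\varepsilon/m$ and $\delta=\varepsilon/2$.

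For a feasible solution of (8.1), the values of $(F_1,\dots,F_T)$ at which a given row fails form an empty set or an open half-space that contains no sample point. Hence (a) holds with probability at least $1-\varepsilon/2$.

For (b) we may suppose that $v^*(\kappa)<\infty$. Let $w>v^*(\kappa)$. Theorem 7.1 gives a rule, independent of the sample, with $c'\alpha\le w$ and reliability at least $1-\varepsilon/(2L)$. It is feasible in (8.1) with probability at least $1-\varepsilon/2$. So the optimum value is at most $w$ with at least this probability. These events decrease as $w$ decreases to $v^*(\kappa)$, and (b) holds with probability at least $1-\varepsilon/2$. □

The method uses neither the number $\kappa$ nor the inequalities that describe the solvability of the later stages. Such inequalities were assumed to be known in the two-stage method of [17].

## 9 Examples

**Example 9.1** (averaging over all paths can destroy convexity). Let $T=1$ and $0<p<1$, and let $\beta$ be uniform on $[-1,1]$. Take the convex cost

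$$g_0(x,y_1,\beta)=\max\{(x-\beta)^2,\ (x+\beta)^2+4y_1\}.$$

For fixed $|x|\le1$, minimize $\mathbf E\{g_0\}$ subject to $\mathbf P\{y_1\ge1\}\ge p$. The least cost of an unserved path is $(x-\beta)^2$, and serving it adds $4+4x\beta\ge0$. It is best to serve a set of probability $p$ on which $x\beta$ is smallest. The optimum value is

$$x^2+\tfrac13+4p-4p(1-p)|x|,$$

which has two separate minima. Thus Theorem 3.2 does not extend to the unconditional expected cost.

**Example 9.2** (forecasts cannot be replaced by observations). Let $k\ge4$ be even. Let $\beta=(X_1,\dots,X_k,Y)$ be uniform on the polytope

$$|Y|\le1,\qquad|X_j|\le1+(-1)^jY/\sqrt k,\quad j=1,\dots,k.$$

We observe $X$, choose $y_1$, and then observe $Y$. We minimize the first decision $x$ subject to $|y_1-\kappa Y|\le x$. Here $m=T=2$.

The density of $Y$ is proportional to $(1-r^2/k)^{k/2}$ on $[-1,1]$, and this function lies between $1/2$ and $1$. So $Y$ is centred and has variance at least $1/6$. By symmetry, each $X_j$ is centred and uncorrelated with $Y$.

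If $y_1$ is affine in $X$, then $Y-y_1$ has variance at least $1/6$. By Theorem 1.1 its density is at most $\sqrt6$. For $\kappa=1$, reliability $3/4$ therefore requires $x\ge1/7$.

On the other hand, the prediction $\hat Y=\sqrt k\,(\max_{j\text{ even}}|X_j|-1)$ satisfies $\hat Y\le Y$ and $\mathbf P\{Y-\hat Y>r\}\le e^{-r\sqrt k/4}$. Taking $y_1=\kappa\hat Y$ gives $v^*(\kappa)\le6\kappa/\sqrt k$. Rules affine in the observations thus need an amplification of at least $\sqrt k/42$. The amplification in Theorem 7.1 does not depend on $k$.

**Example 9.3** (the amplification must grow with $m$). Let $T=1$, and let $\beta$ be uniform on $[-1,1]^n$. Fix $\kappa\ge1$. Take a variable $y_v$ for each $v\in\{-1,1\}^n$, and let the true system be

$$y_v\ge0,\qquad\sum_vy_v=1,\qquad\sum_vy_v\,v=\beta/\kappa.$$

It has $m=2^n+2n+2$ inequalities, and it is always solvable after amplification by $\kappa$.

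A forecast rule has the form $y_v=\alpha_v+\theta_v'\beta$. If its reliability is at least $3/4$, the equations hold identically, and (1.2) gives $|\theta_v|\le16\alpha_v$. Hence

$$n/\kappa=\sum_v\theta_v'v\le16\sqrt n.$$

So an amplification of order $\sqrt{\log m}$ is necessary in Theorem 7.1. We have not determined the best powers of the logarithms, nor whether the factor depending on $T$ is needed.
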